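# Tight Bounds on the Price of an Over-Specified Noise Level in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bandit algorithm is often given a noise bound far above the actual noise. The variance-adaptive algorithms SAVE (Zhao et al., 2023) and LOFAV (Jun & Kim, 2024) pay $\tilde O(d\sqrt V+dR)$ for noise, where $d$ is the dimension, $V$ is the unknown total variance, and $R$ is the specified range. We determine how far the term $dR$ can be reduced. The answer depends on the largest ratio $\kappa$ between the variances of two arms in the same round. First, we prove that keeping the optimal leading term costs $R\min\{\sqrt\kappa,d\}$, up to logarithms, and that deterministic algorithms pay $dR$ for every $\kappa$. Second, we give a randomized algorithm that matches this cost up to an absolute constant for all $\kappa\le(d\ln n)^2$, where $n$ is the horizon. When the arms share a variance, which may change over time, its expected regret is $O(d\sqrt V\ln n+R+dS\ln n)$, where $S$ bounds the norm of the parameter. The same algorithm lowers the term $\sigma_0\sqrt{dn}$ in Jun and Kim's semi-adaptive bound to $\sigma_0\sqrt n$, in expectation, assuming only that the variances are at most $\sigma_0^2$. Under that assumption the new term is optimal up to a logarithm.

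## 1 Introduction

A linear bandit (Abe & Long, 1999; Abbasi-Yadkori et al., 2011) is played over rounds $t=1,\dots,n$. In round $t$ the learner sees a set $\mathcal X_t\subset\mathbb R^d$, pulls some $x_t\in\mathcal X_t$, and is paid

$$y_t=\langle x_t,\theta^*\rangle+\eta_t .$$

The vector $\theta^*$ is unknown. The noise $\eta_t$ has conditional mean zero and an unknown conditional variance $\sigma_t^2(x_t)$. We measure the learner's loss and the amount of noise by

$$\mathrm{Reg}_n:=\sum_{t=1}^n\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle,\qquad V:=\mathbb E\sum_{t=1}^n\bar\sigma_t^2,\quad\text{where }\bar\sigma_t^2:=\max_{x\in\mathcal X_t}\sigma_t^2(x).$$

Jun & Kim (2024) study how regret depends on the noise level that is *specified* to the learner. For a specified sub-Gaussian parameter $\sigma_0^2$, their algorithm LOSAN reduces the coefficient of $\sigma_0$ from $d\sqrt n$ to $\sqrt{dn}$. For a specified range $R$, their algorithm LOFAV has coefficient $d$ on $R$. We find the smallest possible coefficient in two setups.

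In the first setup, $|\eta_t|\le R$. Jun and Kim point out that the analysis of SAVE (Zhao et al., 2023) takes the variances to be fixed in advance. LOFAV allows them to depend on the arm and obtains the same bound, which suggests that the two models are equally hard. We show that their range terms differ by a factor of $d$.

Let $\kappa$ bound the ratio of variances within a round. The table gives the best range term that can accompany a leading term $\tilde O(d\sqrt V)$, for long horizons and up to logarithms.

| Variances within a round | Previous upper bound | Optimal, deterministic | Optimal, randomized |
|---|---|---|---|
| equal ($\kappa=1$) | $dR$ | $dR$ | $R$ |
| within a factor $\kappa$ | $dR$ | $dR$ | $R\min\{\sqrt\kappa,d\}$ |
| arbitrary ($\kappa=\infty$) | $dR$ | $dR$ | $dR$ |

So LOFAV's range term is optimal in its own model, and no deterministic algorithm improves it in SAVE's model. Yet in SAVE's model the dimension can be removed from that term altogether. The lower bounds are in Section 2. The matching algorithm, **LESC** (Linear Exploration with Spot Checks), is in Section 3.

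In the second setup, the variances are at most an unknown $\sigma_*^2$, the learner knows $\sigma_0\ge\sigma_*$, and nothing is assumed about the tails. Here the noise terms of LESC are $\tilde O(\sigma_*d\sqrt n)+O(\sigma_0\sqrt n)$, and we show that the second term is necessary up to a logarithm. This result closes Section 3. Section 4 covers related work and Section 5 lists open questions.

**Preliminaries.** We assume $d\ge2$, $n\ge4$, and $\|\theta^*\|\le S$ for a known $S$. Each $\mathcal X_t$ is a finite subset of the Euclidean unit ball. The set $\mathcal X_t$ and the noise law of each of its arms may depend on the past in any way, but are fixed before the learner randomizes in round $t$. An instance is *noiseless* if $\eta_t=0$ always.

For $\kappa=1$, $V$ is the usual expected total variance of the pulled arms. In general it is at least that large, so our lower bounds also apply to guarantees stated with the variances of the pulled arms.

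We write $D:=d\ln n$, $\|x\|_A^2:=x^\top Ax$, $a\wedge b:=\min\{a,b\}$ and $a\vee b:=\max\{a,b\}$. The pseudo-inverse of $A$ is $A^\dagger$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ also hides logarithms.

## 2 Limits of Adaptation for Bounded Noise

This section uses the following noise model.

**Assumption 1.** For known $R>0$ and $\kappa\in[1,\infty]$, we have $|\eta_t|\le R$ and $\sigma_t^2(x)\ge\bar\sigma_t^2/\kappa$ for all $t$ and $x\in\mathcal X_t$.

A variance sequence fixed in advance has $\kappa=1$, and LOFAV's model is $\kappa=\infty$. Even for $\kappa=1$, different arms may have different noise laws.

Define the *price* $r^*(a,\kappa)$ as the infimum of all $r$ for which some policy guarantees

$$\mathbb E\,\mathrm{Reg}_n\le a\sqrt V+r\qquad\text{on every instance satisfying Assumption 1.}\tag{1}$$

Theorem 3.2 of Jun & Kim (2024) bounds LOFAV's regret, with probability $1-\delta$, by $\tilde O\big(d\sqrt{R^2+\sum_t\sigma_t^2(x_t)}\,\ln(1/\delta)+dB\big)$. Here $B\le S$ bounds the absolute mean rewards. Taking $\delta=1/n$ gives (1) for every $\kappa$, with $a=\tilde O(d)$ and $r=\tilde O(dR+dS)$.

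To see what limits $r$, consider an arm that has paid $0$ on each of $N$ pulls while the best arm pays $\Delta$. Its mean could still be $2\Delta$, through a rare payoff of size $h\approx N\Delta$. Since $N\Delta$ is the regret spent on this arm, a policy with noiseless regret $r$ leaves some arm with $h\approx r/d$.

This alternative has total variance $V\approx nh\Delta$. Assumption 1 forces the other arms to carry total variance $V/\kappa$, which can stay unobserved as long as $V/\kappa\lesssim R^2$. The policy then loses $n\Delta\approx dV/r$. Repeating the argument at $J$ scales gives the following trade-off. All proofs are in the appendix.

**Theorem 2.1.** *Let $J\ge1$ be an integer with $2^J\le n$, and put $K:=(d-1)J$. Let $V_0>0$ and $0<r\le KR/64$. Suppose a policy has expected regret at most $r$ on every noiseless instance. Then there is an instance satisfying Assumption 1, with $V\le V_0$ and every variance at most $2^JV_0/(8n)$, on which*

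$$\mathbb E\,\mathrm{Reg}_n\ \ge\ 2^{-13}\min\Big\{\frac{K\,(V_0\wedge\kappa R^2)}{r},\ \Big(S\wedge\frac rK\Big)\frac n{2^J}\Big\}-\frac{2r}K.\tag{2}$$

*For a deterministic policy, (2) holds with $V_0$ in place of $V_0\wedge\kappa R^2$, on an instance with $\kappa=1$.*

In these instances, all arm sets and noise laws are fixed before the game starts. Optimizing over $V_0$ gives a lower bound on the price.

**Corollary 2.2.** *There is an absolute constant $C_1$ such that, if $a\ge D$ and $\sqrt n\ge C_1a^2(1+R/S)$, then*

$$r^*(a,\kappa)\ \gtrsim\ DR\Big(\frac{\sqrt\kappa}{a}\wedge1\Big)+dS .$$

*Under the same conditions, a deterministic policy that satisfies (1) has $r\gtrsim DR+dS$, whatever the value of $\kappa$.*

For $\kappa=\infty$, a larger leading coefficient $a$ buys nothing. The second statement covers optimism with any confidence set computed deterministically from the data. Hence no such confidence set can improve the range term of SAVE or LOFAV by more than logarithms.

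## 3 Optimal Adaptation by Spot Checks

We now show that the lower bound is attained. Our main guarantee needs only finite variances.

**Assumption 2.** $V<\infty$. No bound on $V$ is given to the learner.

We start from the insight behind LOSAN: noise that appears in the residuals must be charged a factor $d$, but noise that stays unobserved need not be. Suppose an algorithm spends regret $D\rho$ on exploration and accumulates squared estimation error $d\rho^2+V$, where $\rho^2$ dominates the observed noise. If its remaining regret is this error divided by $\rho$, the total is $D\rho+V/\rho$. That is exactly the trade-off in (2).

Achieving this is not immediate when variances and arm sets change over time. The noise may be concentrated in the few rounds in which some direction can be explored. We therefore arrange that each round adds noise variance at most $\bar\sigma_t^2$ in *every* direction of a suitably normalized error vector.

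**Proposed design.** The algorithm keeps an estimate $\hat\theta$, a matrix $M\succ0$, and a scale $\rho$. For an arm $x$ and a distribution $q$ on $\mathcal X_t$, write $\tilde x:=M^{-1/2}x$ and $H(q):=\sum_xq(x)\tilde x\tilde x^\top$. Let

$$p\in\arg\max_q\ \sum_xq(x)\langle x,\hat\theta\rangle+2\rho\operatorname{tr}\big(H(q)^{1/2}\big),\qquad G:=H(p)^{1/2},\qquad z(x):=G^\dagger\tilde x.\tag{3}$$

This is a concave maximization. The square root keeps positive probability on every available direction, so that directions that look bad are still checked at random times. By construction,

$$\sum_xp(x)\,z(x)z(x)^\top\preceq I,\qquad\sum_xp(x)\,z(x)\tilde x^\top=G.\tag{4}$$

The first relation is the bound in every direction that we wanted. The matrix $G^\dagger$ takes over the role of the scalar regression weights in SAVE and LOFAV.

**Proposed bandit algorithm.** Matrix weights amplify prediction errors as well as noise. To offset this, we compute residuals from an auxiliary estimate $\bar\theta$, which is trained on $O(D)$ *probe* rounds in expectation. A counter $A$ records the observed noise and the disagreement between the two estimates, and decides when $\rho$ doubles.

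> **Algorithm 1: LESC (Linear Exploration with Spot Checks)**
>
> **Input:** $S$ and $\rho_0\ge1200S$. Set $\gamma:=1/600$ and $\lambda:=d/\gamma^2$.
>
> **Initialize:** $W=I$, $\bar\theta=0$, $\rho=\rho_0$, $M=\lambda I$, $\hat\theta=0$, $A=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Compute $p,G,z$ from (3). Let $\pi(x):=p(x)\frac{\|z(x)\|^2+d}{2d}$ and $\ell(x):=\|x\|^2_{W^{-1}}$.
> 2. Select at most one arm, choosing $x$ with probability $\pi(x)\ell(x)$.
> 3. *(Probe round.)* If an arm was selected, pull it as $x_t$ and let $\varepsilon_t:=y_t-\langle x_t,\bar\theta\rangle$. Set
> $$\bar\theta\leftarrow\bar\theta+\frac{\varepsilon_t}{2\ell(x_t)}W^{-1}x_t,\qquad\text{then}\qquad W\leftarrow W+\frac{x_tx_t^\top}{\ell(x_t)}.$$
> 4. *(Main round.)* Otherwise pull a fresh $x_t\sim p$, let $\varepsilon_t:=y_t-\langle x_t,\bar\theta\rangle$, and compute
> $$\xi_t:=z(x_t)\varepsilon_t+GM^{1/2}(\bar\theta-\hat\theta),\qquad\beta_t:=\Big\|\sum_xp(x)\langle x,\bar\theta-\hat\theta\rangle^2z(x)z(x)^\top\Big\|_{\rm op},$$
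> $$\theta':=\hat\theta+M^{-1/2}(I+G)^{-1}\xi_t,\qquad M':=M^{1/2}(I+G)M^{1/2}.$$
> Set $\hat\theta\leftarrow\arg\min_{\|\theta\|\le S}\|\theta-\theta'\|_{M'}$, $\ M\leftarrow M'$, and $A\leftarrow A+\|\xi_t\|^2+\beta_t+d\varepsilon_t^2$.
> 5. If $A>d\rho^2$, double $\rho$ and reset $M=\lambda I$, $\hat\theta=0$, $A=0$.

Step 2 is well defined, because $\sum_x\pi(x)\le1$ by (4) and $\ell(x)\le1$.

**Theorem 3.1.** *Under Assumption 2, LESC satisfies*

$$\mathbb E\,\mathrm{Reg}_n\ \lesssim\ D\sqrt V+D\rho_0+\frac V{\rho_0}.\tag{5}$$

*Under Assumption 1 with $\kappa<\infty$, it also satisfies*

$$\mathbb E\,\mathrm{Reg}_n\ \lesssim\ (D+\sqrt\kappa)\sqrt V+D\rho_0+\frac{V\wedge\kappa R^2}{\rho_0}.\tag{6}$$

With $r=D\rho_0$, the last term of (6) has the form of the first entry in (2). The algorithm uses $n$, $R$ and $\kappa$ only through the choice of $\rho_0$.

**Corollary 3.2.** *There is an absolute constant $C_2\ge1$ such that, if $a\ge C_2(D\vee\sqrt\kappa)$, then $r^*(a,\kappa)\lesssim DR\sqrt\kappa/a+DS$. In particular, for every $\kappa\le D^2$, LESC can be tuned so that*

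$$\mathbb E\,\mathrm{Reg}_n\ \lesssim\ d\sqrt V\ln n+\sqrt\kappa\,R+dS\ln n .$$

Take $a=C_2D$ and a horizon as in Corollary 2.2. The price is then $\sqrt\kappa R$ up to absolute constants whenever $\kappa\le D^2$ and $\sqrt\kappa R\ge DS$. For $\kappa>D^2$, LOFAV matches the lower bound up to logarithms. This establishes the table in Section 1.

The gain over earlier bounds arises when $R$ is large compared with $S$. For $\kappa=1$, a range as large as $dS$ can be specified at no cost in the order of the regret, whereas earlier bounds grow by a factor $d$.

**Semi-adaptive version.** Bound (5) needs neither bounded noise nor comparable variances. It therefore gives an improvement at the order $\sqrt n$.

**Corollary 3.3.** *Consider the instances whose variances are all at most an unknown $\sigma_*^2\le\sigma_0^2$, where $\sigma_0$ is known. LESC with $\rho_0=1200S\vee(\sigma_0\sqrt n/D)$ satisfies*

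$$\mathbb E\,\mathrm{Reg}_n\ \lesssim\ \sigma_*d\sqrt n\ln n+\sigma_0\sqrt n+dS\ln n .$$

*Conversely, suppose a policy guarantees $\mathbb E\,\mathrm{Reg}_n\le a\sigma_*\sqrt n+r$ on all these instances, where $a\ge d$ and $\sqrt n\ge C_1a(1+\sigma_0/S)$. Then $r\gtrsim d\sigma_0\sqrt n/a$.*

Sub-Gaussian noise belongs to this class. The first bound thus removes the factor $\sqrt d$ from the term $\sigma_0\sqrt{dn}$ in Theorem 2.2 of Jun & Kim (2024), in expectation and with $S$ in place of $B$. The converse concerns a specified variance: its hard instances need not be $\sigma_0^2$-sub-Gaussian.

## 4 Related Work

**Variance-adaptive linear bandits.** Zhang et al. (2021) and Kim et al. (2022) obtained the first bounds for unknown variances. Zhao et al. (2023) reached the optimal leading term, and Jun & Kim (2024) reached it with an optimistic algorithm. Each of these bounds contains $dR$ or more.

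The lower bounds of Jia et al. (2024) and He & Gu (2025) do not isolate the cost of the specified range. Nor do the simple-regret bounds of Zhao et al. (2026) for a fixed arm set. Jia et al. distinguish variances chosen before and after the action, for general function classes. Liu et al. (2024) separate the analogous two models of corruption.

**Unknown ranges and heavy tails.** Hiding a shift of the mean in a rare payoff goes back to Bahadur & Savage (1956). The closest precursor of Theorem 2.1 is due to Hadiji & Stoltz (2020). They use this device to prove a product trade-off between distribution-free and distribution-dependent regret in multi-armed bandits with unknown range. Their alternative changes a single arm. Ours must also hide variance on all the other arms, and this produces the dependence on $\kappa$.

For heavy-tailed linear bandits, Shao et al. (2018) and Li & Sun (2023) give bounds in terms of the moment bounds supplied to the learner.

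**Randomized exploration via online regression.** Converting estimation error into regret through a regularized design follows Abe & Long (1999), Foster & Rakhlin (2020), and the log-determinant design of Foster et al. (2020). Our regularizer is a matrix form of the $1/2$-Tsallis entropy (Audibert & Bubeck, 2009).

The update of $\hat\theta$ is an online Newton step (Hazan et al., 2007) with a doubly robust gradient (Dudík et al., 2011). The probes use online leverage-score sampling (Cohen et al., 2016). We analyze them with the ridge regret equality on which Jun and Kim build their confidence sets.

## 5 Conclusion

Up to logarithms, a specified range $R$ costs $R\min\{\sqrt\kappa,d\}$, and any saving over $dR$ requires randomization. Three questions remain. First, our upper bounds hold in expectation, and we do not know whether they hold with a logarithmic dependence on a failure probability. Second, we have not replaced $dS$ by LOFAV's smaller term $dB$. Finally, for intermediate $\kappa$ we measure noise by the largest variance in each round, and the price may be higher when only the pulled arms are counted.

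# Appendix

## A Details for the Limits of Adaptation

### A.1 Proof of Theorem 2.1

For $j=1,\dots,J$, set

$$h:=\frac{64r}K\le R,\quad m:=\Big\lfloor\frac n{2^J}\Big\rfloor,\quad\Lambda:=\min\Big\{\frac{V_0\wedge\kappa R^2}{16h},\frac{(S\wedge h)m}2\Big\},\quad t_j:=2^jm,\quad\Delta_j:=\frac\Lambda{t_j}.$$

Then $\Delta_j\le(S\wedge h)/4$ and $t_j\ge2m\ge n/2^J$. With $t_0:=0$, *stage* $j$ consists of the rounds in $(t_{j-1},t_j]$. It has at least $t_j/2$ rounds.

**The noiseless instance.** Let $e_0,\dots,e_{d-1}$ be the standard basis. The arm set in stage $j$ is $\{(2\Delta_j/S)e_0,e_1,\dots,e_{d-1}\}$, and after round $t_J$ it is $\{0\}$. Take $\theta^*=(S/2)e_0$ and no noise. In stage $j$ the first arm pays $\Delta_j$ and the others pay $0$.

For $i\ge1$, let $N_{ij}$ count the pulls of $e_i$ in stage $j$. The gaps halve from one stage to the next, so

$$\sum_{i,j}\Delta_j\,\mathbb E\sum_{j'\le j}N_{ij'}\le2\sum_{i,j'}\Delta_{j'}\,\mathbb EN_{ij'}\le2r .$$

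There are $K$ pairs $(i,j)$. Fix one whose term on the left is at most $2r/K$. Write $\Delta:=\Delta_j$, and let $N$ count the pulls of $e_i$ up to round $t_j$. By Markov's inequality, $N\le N_0:=4r/(K\Delta)$ with probability at least $1/2$.

**The noisy instance.** Keep the arm sets and take $\theta^*=(S/2)e_0+2\Delta e_i$, which has norm at most $S$. There is no noise after round $t_j$. Up to round $t_j$, rewards are drawn independently as follows.

- Arm $e_i$ pays $h$ with probability $\alpha:=2\Delta/h\le1/2$, and $0$ otherwise. Its mean is $2\Delta$ and its variance is $s^2:=\alpha(1-\alpha)h^2\le2\Delta h$.
- Every other arm has noise $+R$ or $-R$, each with probability $\alpha'/2$, and zero noise otherwise. Here $\alpha':=s^2/(\kappa R^2)$, so the variance is $s^2/\kappa$.

Assumption 1 holds, and $V=t_js^2\le2\Lambda h\le(V_0\wedge\kappa R^2)/8$. This gives $s^2\le2^JV_0/(8n)$ and $\alpha't_j\le1/8$. Also $\alpha N_0=1/8$.

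**Coupling.** Fix the policy's internal randomness, which determines the noiseless run, and suppose that $N\le N_0$ in that run. The noisy run has the same actions and rewards until a payoff $h$ or a noise value $\pm R$ occurs. The two runs therefore agree through round $t_j$ with probability at least $1-\alpha N_0-\alpha't_j\ge3/4$.

In stage $j$ of the noisy instance, every arm other than $e_i$ has gap at least $\Delta$. Hence

$$\mathbb E\,\mathrm{Reg}_n\ge\frac12\cdot\frac34\cdot\Delta\Big(\frac{t_j}2-N_0\Big)=\frac{3\Lambda}{16}-\frac{3r}{2K}.$$

The quantity $\Lambda$ is at least $2^{-10}$ times the minimum in (2), which proves (2).

**Deterministic policies.** Define $\Lambda$ with $V_0$ in place of $V_0\wedge\kappa R^2$. The rounds up to $t_j$ in which the noiseless run pulls $e_i$ now form a fixed set of size at most $N_0$. In those rounds, give every arm the noise law of $e_i$. In all other rounds, use no noise.

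The variances then form a fixed sequence shared by all arms, and $V\le t_js^2\le V_0/8$. The runs agree through round $t_j$ with probability at least $1-\alpha N_0$. The rest of the calculation is unchanged. ∎

### A.2 Proof of Corollary 2.2

Let $c:=2^{-15}$ and $C_1:=c^{-2}$. Take $J=\lfloor\frac12\log_2n\rfloor$, so that $D/6\le K\le D$ and $n/2^J\ge\sqrt n$. Let

$$V_0:=R^2(\kappa\wedge a^2),\qquad r:=cK\sqrt{V_0}/a .$$

Then $r\le KR/64$, and $r\le c\sqrt{V_0}$ because $a\ge K$. Suppose a policy satisfies (1) with this $r$, and apply Theorem 2.1.

The first entry of the minimum in (2) equals $a\sqrt{V_0}/c$. The second is at least $(S\wedge c\sqrt{V_0}/a)\sqrt n$. This is also at least $a\sqrt{V_0}/c$, by the condition on $n$ and the bound $\sqrt{V_0}\le aR$. So on an instance with $V\le V_0$,

$$\mathbb E\,\mathrm{Reg}_n\ge4a\sqrt{V_0}-2r>a\sqrt{V_0}+r,\tag{7}$$

which contradicts (1). Thus $r^*(a,\kappa)\ge cKR\big((\sqrt\kappa/a)\wedge1\big)$. For deterministic policies, take $V_0=a^2R^2$ and use the last statement of Theorem 2.1.

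For the term $dS$, offer the $d$ basis vectors without noise, and let $\theta^*$ be $S$ times a uniformly random one. Any policy makes at least $(d-1)/2$ wrong pulls in expectation. ∎

## B Details for Optimal Adaptation

Unless stated otherwise, $M,\hat\theta,\bar\theta,W,p,G,z,\pi$ denote their values in round $t$ before the update.

*Epoch* $k\ge0$ is the period in which $\rho=\rho_k:=2^k\rho_0$. Let $T_k$ be its set of main rounds, $I_k$ the indicator that it is reached, and $P_k:=\mathbb EI_k$. Let $A_k$ be its last value of $A$ before any reset, or $0$ if it is not reached. Define

$$v_t:=M^{1/2}(\hat\theta-\theta^*),\quad g_t:=\operatorname{tr}G,\quad q_t:=\|v_t\|_G^2,\quad Q_k:=\sum_{t\in T_k}q_t,\quad V_k:=\sum_{t\in T_k}\bar\sigma_t^2 .$$

We write $\mathbb E_t$ for expectation given everything up to and including step 2 of round $t$. This information determines whether $t\in T_k$.

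### B.1 Analysis of the Design

**Lemma B.1.** *In every round, $g_t\le\gamma$ and $\langle x,\hat\theta-\theta^*\rangle^2\le2\gamma q_t$ for all $x\in\mathcal X_t$. In a main round, the conditional expected regret is at most $2\rho g_t+q_t/(2\rho)$.*

*Proof.* We first show that the range of $H:=H(p)$ contains every $\tilde x$. Suppose it misses one, and let $\nu$ be the rank of $H$. For $s\le1/2$, the matrix $H_s:=(1-s)H+s\tilde x\tilde x^\top$ dominates both $(1-s)H$ and $s(H+\tilde x\tilde x^\top)$. Use the first bound for the top $\nu$ eigenvalues and the second for the next one. This gives

$$\operatorname{tr}H_s^{1/2}\ge\sqrt{1-s}\operatorname{tr}H^{1/2}+c'\sqrt s$$

for some $c'>0$ independent of $s$. The linear term in (3) changes by $O(s)$, so $p$ would not be optimal.

Hence $H$ is positive definite on the span of the vectors $\tilde x$, and the objective in (3) is differentiable at $p$. Its derivative towards the point mass at $x$ is nonpositive. With $x_p:=\sum_xp(x)x$, this reads

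$$\langle x,\hat\theta\rangle+\rho\|\tilde x\|_{G^\dagger}^2\le\langle x_p,\hat\theta\rangle+\rho g_t\qquad\text{for all }x\in\mathcal X_t.\tag{8}$$

Since $M\succeq\lambda I$, we have $g_t\le\sqrt{d\operatorname{tr}H}\le\sqrt{d/\lambda}=\gamma$. Then (8) gives $\|\tilde x\|^2_{G^\dagger}\le g_t+2S/\rho\le2\gamma$. By Cauchy–Schwarz,

$$|\langle x,\hat\theta-\theta^*\rangle|=|\langle\tilde x,v_t\rangle|\le\|\tilde x\|_{G^\dagger}\sqrt{q_t}\le\rho\|\tilde x\|^2_{G^\dagger}+\frac{q_t}{4\rho}.\tag{9}$$

The first inequality in (9) proves the bound $2\gamma q_t$.

Combining (8) and (9), every arm satisfies $\langle x,\theta^*\rangle\le\langle x_p,\hat\theta\rangle+\rho g_t+q_t/(4\rho)$. Averaging (9) over $p$, and using $\sum_xp(x)\|\tilde x\|^2_{G^\dagger}=g_t$, gives $\langle x_p,\hat\theta-\theta^*\rangle\le\rho g_t+q_t/(4\rho)$. Adding these two inequalities proves the regret bound. ∎

**Lemma B.2.** *For every $k$, $\sum_{t\in T_k}g_t\le4D$.*

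*Proof.* We have $\|GM^{1/2}\|_F^2=\sum_xp(x)\|x\|^2\le1$. Therefore

$$\operatorname{tr}M'-\operatorname{tr}M=\operatorname{tr}(M^{1/2}GM^{1/2})\le\|M^{1/2}\|_F=\sqrt{\operatorname{tr}M},$$

so $\sqrt{\operatorname{tr}M}$ grows by at most $1/2$ per round. Also, $\ln\det M'-\ln\det M\ge\ln(1+g_t)\ge g_t/2$. Summing over the epoch and applying the AM–GM inequality to the eigenvalues,

$$\sum_{t\in T_k}g_t\le2d\ln\frac{(\sqrt{d\lambda}+n/2)^2}{d\lambda}\le4d\ln n.\qquad∎$$

The proof also shows that $\|v_t\|$ and $Q_k$ are bounded by deterministic constants.

### B.2 Analysis of the Probes

For every round, define $E_t:=\sum_x\pi(x)\big(\sigma_t^2(x)+\langle x,\bar\theta-\theta^*\rangle^2\big)$. In a main round,

$$\mathbb E_t\big[(\|z(x_t)\|^2+d)\,\varepsilon_t^2\big]=2dE_t.\tag{10}$$

**Lemma B.3.** *The expected number of probe rounds is at most $2D$, and $\mathbb E\sum_{t\le n}E_t\le3V+2S^2$.*

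*Proof.* Each probe doubles $\det W$. Arm $x$ is probed with probability $\pi(x)\ell(x)$, and then adds $\|x\|^2/\ell(x)$ to $\operatorname{tr}W$. So the final matrix has $\mathbb E\operatorname{tr}W\le d+n$. By the AM–GM and Jensen inequalities, the expected number of probes is at most $d\log_2(1+n/d)\le2D$.

In a probe round, write $\ell=\ell(x_t)$ and $b=\langle x_t,\bar\theta-\theta^*\rangle$, so that $\eta_t=b+\varepsilon_t$. The update changes $\|\bar\theta-\theta^*\|_W^2$ by

$$\frac{\varepsilon_tb}\ell+\frac{\varepsilon_t^2}{4\ell}+\frac{(b+\varepsilon_t/2)^2}\ell=\frac{\eta_t^2-\varepsilon_t^2/2}\ell .$$

This squared norm is initially at most $S^2$ and stays nonnegative. Hence

$$\sum_{\text{probes}}\frac{\varepsilon_t^2}{\ell(x_t)}\le2S^2+2\sum_{\text{probes}}\frac{\eta_t^2}{\ell(x_t)}.$$

In expectation, the factor $\ell(x)$ in the probe probability cancels the denominator. The left side becomes the contribution of the nonzero arms to $\mathbb E\sum_tE_t$, and the right side is at most $2S^2+2V$. The zero arm, which is never probed, contributes at most $V$. ∎

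### B.3 Analysis of the Estimation Error

In a main round, (4) gives $\mathbb E_t[z(x_t)\varepsilon_t]=-GM^{1/2}(\bar\theta-\theta^*)$. Hence $\mathbb E_t\xi_t=-Gv_t$, and

$$\mu_t:=\langle v_t,\xi_t+Gv_t\rangle$$

is a martingale difference. It is square integrable by (10) and Lemma B.3.

Let $v_t^+$ be the error vector after step 4 and before any reset. The projection does not increase the $M'$-distance to $\theta^*$, so

$$\|v_t^+\|^2\le\|v_t+(I+G)^{-1}\xi_t\|_{I+G}^2\le\|v_t\|^2+q_t+2\langle v_t,\xi_t\rangle+\|\xi_t\|^2 .$$

Since $\langle v_t,\xi_t\rangle=\mu_t-q_t$, we obtain

$$\|v_t^+\|^2+q_t\le\|v_t\|^2+2\mu_t+\|\xi_t\|^2.\tag{11}$$

At the start of an epoch, $\|v_t\|^2\le\lambda S^2\le d\rho_0^2$. We use (11) twice. The first use shows that $\rho$ does not grow much beyond $\sqrt V$.

**Lemma B.4.** $\sum_k\rho_kP_k\lesssim\rho_0+\sqrt V$.

*Proof.* Consider a main round. Split $\xi_t$ into its mean and its fluctuation, and use $G\preceq\gamma I$:

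$$\mathbb E_t\|\xi_t\|^2\le\gamma q_t+\mathbb E_t\big[\|z(x_t)\|^2\varepsilon_t^2\big].$$

Next, $\langle x,\bar\theta-\hat\theta\rangle^2\le2\langle x,\bar\theta-\theta^*\rangle^2+4\gamma q_t$ by Lemma B.1. In the definition of $\beta_t$, bound the first part by its trace and the second by (4):

$$\beta_t\le2\,\mathbb E_t\big[\|z(x_t)\|^2\varepsilon_t^2\big]+4\gamma q_t .$$

By (10), the conditional expected increment of $A$ is at most $6dE_t+5\gamma q_t$. Lemma B.3 then gives

$$\mathbb EA_k\le6d(3V+2S^2)+5\gamma\,\mathbb EQ_k<\infty.$$

Summing (11) over $T_k$ gives $\mathbb EQ_k\le\lambda S^2+\mathbb EA_k$. Together these imply $\mathbb EA_k\lesssim d(V+S^2)$.

Epoch $k+1$ is reached only if $A_k>d\rho_k^2$. By Markov's inequality, $P_k\lesssim1\wedge\big((V+S^2)/\rho_k^2\big)$ for $k\ge1$. Summing the geometric series on each side of $\rho_k=\sqrt{V+S^2}$, and using $S\le\rho_0$, completes the proof. ∎

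The second use of (11) is the key step. It bounds $\sum_t\|\xi_t\|^2$ by the stopping threshold instead of its expectation. The true variance then enters only through a scalar martingale, with no factor $d$.

**Lemma B.5.** $\mathbb EQ_k\le148\,d\rho_k^2P_k+72\,\mathbb EV_k$.

*Proof.* Let

$$Y:=\max_{t\in T_k}\Big(\|v_t\|^2+\sum_{s\in T_k,\,s<t}q_s\Big),$$

with $Y:=0$ if $T_k$ is empty. Then $\|v_t\|^2\le Y$ on $T_k$. Also $Q_k\le Y$, because $q_t\le\|v_t\|^2$.

Let $T'\subseteq T_k$ contain the rounds in which $A+\beta_t\le d\rho_k^2$, where $A$ is taken before the update. Membership in $T'$ is determined before $x_t$ is drawn. Every round of $T_k$ except possibly the last belongs to $T'$, and $\sum_{t\in T'}\beta_t\le d\rho_k^2I_k$.

Define the martingale $X_t:=\sum_{s\in T',\,s\le t}\mu_s$. Before any round of $T_k$, the sum of $\|\xi_s\|^2$ over the epoch is at most $d\rho_k^2$. Summing (11) therefore gives

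$$Y\le2d\rho_k^2I_k+2\max_t|X_t|.\tag{12}$$

The variable $\mu_t$ is the centered version of $\langle v_t,z(x_t)\rangle\varepsilon_t$. Using Lemma B.1, then (4) and the definition of $\beta_t$,

$$\begin{aligned}\mathbb E_t\mu_t^2&\le\sum_xp(x)\langle v_t,z(x)\rangle^2\big(\sigma_t^2(x)+\langle x,\bar\theta-\theta^*\rangle^2\big)\\&\le\sum_xp(x)\langle v_t,z(x)\rangle^2\big(\bar\sigma_t^2+2\langle x,\bar\theta-\hat\theta\rangle^2+4\gamma q_t\big)\\&\le\|v_t\|^2\big(\bar\sigma_t^2+2\beta_t+4\gamma q_t\big).\end{aligned}$$

So the predictable quadratic variation of $X$ is at most $YZ$, where $Z:=V_k+2d\rho_k^2I_k+4\gamma Y$. Apply Lemma C.1 to (12), and use $6\sqrt{YZ}\le Y/4+36Z$:

$$\mathbb EY\le74\,d\rho_k^2P_k+36\,\mathbb EV_k+\Big(\frac14+144\gamma\Big)\mathbb EY .$$

The last coefficient is below $1/2$, and $Y$ is bounded. Rearranging proves the lemma. ∎

### B.4 Regret Analysis (Proof of Theorem 3.1)

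A probe round costs at most $2S$. Lemmas B.1–B.3, followed by Lemmas B.4 and B.5, give

$$\mathbb E\,\mathrm{Reg}_n\le4DS+\sum_k\Big(8D\rho_kP_k+\frac{\mathbb EQ_k}{2\rho_k}\Big)\lesssim D\sqrt V+D\rho_0+\sum_k\frac{\mathbb EV_k}{\rho_k}.\tag{13}$$

Since $\sum_k\mathbb EV_k\le V$, this proves (5).

Now take Assumption 1 with $\kappa<\infty$. In a main round, write $\varepsilon_t=\eta_t-b$ with $b=\langle x_t,\bar\theta-\theta^*\rangle$, and let $b'$ be the point of $[-R,R]$ closest to $b$. Then $\varepsilon_t^2\wedge4R^2\ge(\eta_t-b')^2$. Given $x_t$, the right side has conditional mean at least $\sigma_t^2(x_t)\ge\bar\sigma_t^2/\kappa$.

By the stopping rule, the sum of $\varepsilon_t^2$ over all rounds of $T_k$ but the last is at most $\rho_k^2$. Therefore

$$\mathbb EV_k\le\kappa\,\mathbb E\sum_{t\in T_k}(\varepsilon_t^2\wedge4R^2)\le\kappa\rho_k^2+4\kappa R^2 .$$

Combining this with $\mathbb EV_k\le V$,

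$$\sum_k\frac{\mathbb EV_k}{\rho_k}\le\sum_k\Big(\frac V{\rho_k}\wedge\kappa\rho_k\Big)+\sum_k\frac{V\wedge4\kappa R^2}{\rho_k}\lesssim\sqrt{\kappa V}+\frac{V\wedge\kappa R^2}{\rho_0}.$$

Substituting into (13) proves (6). ∎

### B.5 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, let $C_0\ge1$ be the constant hidden in (6). Take $C_2:=3C_0$ and $\rho_0:=1200S\vee(C_2\sqrt\kappa R/a)$. Since $V\wedge\kappa R^2\le R\sqrt{\kappa V}$, each of the terms

$$C_0D\sqrt V,\qquad C_0\sqrt{\kappa V},\qquad C_0(V\wedge\kappa R^2)/\rho_0$$

is at most $a\sqrt V/3$. So (1) holds with $r=C_0D\rho_0$. The regret bound displayed in the corollary is the case $a=C_2D$.

For the upper bound in Corollary 3.3, use (5) with $V\le\sigma_*^2n$. The last term satisfies $V/\rho_0\le\sigma_*^2D\sqrt n/\sigma_0\le\sigma_*D\sqrt n$.

For the converse, let $c=2^{-15}$ and choose

$$J=1,\quad K=d-1,\quad\kappa=1,\quad V_0=R^2=\sigma_0^2n,\quad r=cK\sqrt{V_0}/a .$$

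Suppose the guarantee holds with this $r$. Theorem 2.1 gives an instance whose variances are all at most $\sigma_0^2$. By the condition on $n$, the minimum in (2) equals its first entry, $a\sqrt{V_0}/c$. So (7) holds on this instance, which contradicts the guarantee. ∎

## C Utility Lemma

The following inequality is classical (see Burkholder, 1973). We include its short proof.

**Lemma C.1.** *Let $(X_t)_{t\le n}$ be a square-integrable martingale with $X_0=0$ and predictable quadratic variation $\langle X\rangle$. Then $\mathbb E\max_t|X_t|\le3\,\mathbb E\sqrt{\langle X\rangle_n}$.*

*Proof.* Fix $u>0$ and stop the martingale just before $\langle X\rangle$ exceeds $u^2$. This is a stopping time because $\langle X\rangle$ is predictable. Doob's maximal inequality for the stopped martingale gives

$$\mathbb P\big(\max_t|X_t|>u\big)\le\mathbb P\big(\langle X\rangle_n>u^2\big)+u^{-2}\,\mathbb E\big[\langle X\rangle_n\wedge u^2\big].$$

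Integrate over $u>0$, using $\int_0^\infty u^{-2}(s^2\wedge u^2)\,du=2s$. ∎
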